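# Elicitation Complexity of Bayes Risks under Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss indirectly elicits a statistical property if the property can be read off from any minimizer of the expected loss. Frongillo and Kash showed that the Bayes risk of a loss with $k$-dimensional reports typically requires $k+1$ dimensions, provided the minimizer is identifiable. We determine what remains of this bound when identifiability is replaced by smoothness and a regret bound. Suppose the expected loss must have $s$ continuous derivatives, and the error must be at most a constant times the $\beta$th power of the regret. Under regularity conditions, the number of dimensions required is exactly
$$\min\left\{k+1,\ \left\lfloor s\left(\frac{k\beta}{2-\beta}+\frac{\beta}{1-\beta}\right)\right\rfloor+1\right\}.$$
At the best possible rate, $\beta=1/2$, the bound $k+1$ survives for losses with three derivatives. It falls to about $2k/3$ with two derivatives, and to about $k/3$ with one. We apply the result to variance, entropy, norms and spectral risk measures.

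## 1. Introduction

To learn a statistic by empirical risk minimization, one chooses a loss whose minimizers determine that statistic. Many statistics, including variance, entropy and expected shortfall, are not themselves minimizers of any expected loss. One must then predict an auxiliary vector and apply a link function. The least possible dimension of this vector is the elicitation complexity of the statistic.

This notion was introduced by Lambert et al. (2008). Following the work of Fissler and Ziegel (2016) on spectral risk measures, Frongillo and Kash (2021) determined it for Bayes risks. If a loss elicits a $k$-dimensional property over a rich class of distributions, its Bayes risk has complexity $k+1$, or $k$ when the risk is a function of that property. These values are computed among identifiable intermediate properties, whose level sets are cut out by linear equations. Finocchiaro et al. (2021) obtained the corresponding lower bound for convex losses, which may have several minimizers. Recently, Jia (2026) found the complexity of central moments, with versions in which smoothness or definability replaces identifiability. All of Jia's versions require a unique minimizer.

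Some restriction on the loss is needed, since a set-theoretic bijection can pack a distribution into one real number (Frongillo and Kash, 2021, § 4.1). A learner has two direct objections to such an encoding: the loss is not differentiable, and nearly minimizing it guarantees nothing. It is natural to expect that once both objections are removed, the bound $k+1$ returns. We ask whether it does.

Our main result shows that the answer depends on the number of derivatives and on the rate of the guarantee, and gives the dependence exactly. For example, the total variance of a bounded random vector in $\mathbb R^{30}$ has complexity 31 in the sense of Frongillo and Kash. A continuously differentiable loss achieves the same optimal rate in 12 dimensions, and no fewer. With two derivatives the answer is 23, and with three it is 31. To our knowledge, these are the first tight bounds for Bayes risks that assume neither convexity of the surrogate nor uniqueness of its minimizers.

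The paper proceeds as follows. We define complexity at a given smoothness and rate, and state the main result (§ 2). We apply it to standard properties (§ 3) and establish basic facts, including that no rate exceeds $1/2$ (§ 4). The upper bound comes from a multiscale version of the Frongillo–Kash loss (§ 5.1), and the matching lower bound from an argument of Morse–Sard type (§ 5.2). We end with open questions (§ 6).

## 2. Setting and Main Result

### 2.1. Preliminaries

Let $\mathcal P$ be a convex set of probability measures on an outcome space $\mathcal Y$. A property is a function on $\mathcal P$. All losses $L(a,y)$ are integrable in $y$ under every $p\in\mathcal P$, and we write $L(a,p)=\mathbb E_pL(a,Y)$. The loss $L$ elicits $\Gamma$ if $\Gamma(p)$ is the unique minimizer of $L(\cdot,p)$ for every $p$. Its Bayes risk is $\underline L(p)=\min_aL(a,p)$.

We write $x\lesssim x'$ for $x\le Cx'$, where the constant does not depend on the points or scales under discussion.

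### 2.2. Elicitation Complexity at a Given Rate

**Definition 1.** A *surrogate* of dimension $d\ge1$ is a loss $S:U\times\mathcal Y\to\mathbb R$, with $U\subseteq\mathbb R^d$ open, such that $S(\cdot,p)$ attains its minimum for every $p\in\mathcal P$. Its *regret* is
$$\Delta(u,p)=S(u,p)-\min_{u'}S(u',p).$$
For an integer $s\ge1$, the surrogate is *$s$-smooth* if every $S(\cdot,p)$ is of class $C^s$.

**Definition 2.** A surrogate elicits $\gamma:\mathcal P\to\mathbb R$ *at rate* $\beta>0$ if there are a link $f:U\to\mathbb R$ and a constant $C$ such that
$$|f(u)-\gamma(p)|\le C\,\Delta(u,p)^\beta\qquad(u\in U,\ p\in\mathcal P).\tag{1}$$
The least dimension of an $s$-smooth surrogate eliciting $\gamma$ at rate $\beta$ is denoted $\mathsf{elic}_{s,\beta}(\gamma)$.

A rate is the strongest of the three forms of calibration discussed by Frongillo and Kash (2021, § 3.7). As in that discussion and in Finocchiaro et al. (2021), a surrogate may have several minimizers. By (1), each of them links to the correct value.

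### 2.3. Main Result

Our upper bound uses a regularity condition on the loss that defines the Bayes risk.

**Condition 1.** The set $\mathcal A\subseteq\mathbb R^k$ is bounded and open. The loss $L:\mathcal A\times\mathcal Y\to\mathbb R$ is bounded, is Lipschitz in $a$ uniformly in $y$, and elicits $\Gamma$. There are $\mu,M>0$ such that
$$\mu\|a-\Gamma(p)\|^2\le L(a,p)-\underline L(p)\le M\|a-\Gamma(p)\|^2\qquad(a\in\mathcal A,\ p\in\mathcal P).$$

Our lower bound uses a richness condition, which says that some level set of the property is curved in $m-1$ directions.

**Condition 2** (for a property $\gamma$, in dimension $m$). There is an affine map $\theta\mapsto p_\theta\in\mathcal P$, defined near a point $\theta_0\in\mathbb R^m$, such that $g(\theta)=\gamma(p_\theta)$ is $C^2$, $\nabla g(\theta_0)\ne0$, and $v^\top\nabla^2g(\theta_0)v\neq0$ for every nonzero $v\perp\nabla g(\theta_0)$.

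For $0<\beta\le1/2$, put
$$\sigma=\frac{\beta}{2-\beta},\qquad \tau=\frac{\beta}{1-\beta},\qquad D_m(\beta)=(m-1)\sigma+\tau .$$

**Theorem 1.** *Let $L$ satisfy Condition 1, with every $L(\cdot,p)$ of class $C^s$, $s\geq1$. Let $m=k$ if $\underline L=\varphi\circ\Gamma$ for a Lipschitz function $\varphi$, and let $m=k+1$ otherwise. If $\underline L$ satisfies Condition 2 in dimension $m$, then for all $0<\beta\le1/2$,*
$$\mathsf{elic}_{s,\beta}(\underline L)=\min\bigl\{m,\ \lfloor sD_m(\beta)\rfloor+1\bigr\}.$$
*No surrogate of any dimension elicits $\underline L$ at a rate greater than $1/2$.*

The two values of $m$ are the two cases of Frongillo and Kash. For $m=k+1$ and the optimal rate, the theorem reads as follows.

| Derivatives | $\mathsf{elic}_{s,1/2}(\underline L)$ |
|---|---|
| $s=1$ | $\lfloor k/3\rfloor+2$ |
| $s=2$ | $\min\{k+1,\ \lfloor 2k/3\rfloor+3\}$ |
| $s\ge3$ | $k+1$ |

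For smooth convex $L$, Condition 2 follows from the hypotheses under which Frongillo and Kash (2021, Proposition 3) obtain $k+1$, with the gradient as identification function. We prove this in Appendix A.

**Proposition 1.** *Let $L$ satisfy Condition 1, with $\mathcal A$ convex and every $L(\cdot,p)$ convex and $C^2$. Suppose that for some $a_0$ we have $0\in\operatorname{int}\{\nabla_aL(a_0,p):p\in\mathcal P\}$, and that $\underline L$ is non-constant on $\{p:\Gamma(p)=a_0\}$. Then $\underline L$ satisfies Condition 2 in dimension $k+1$.*

## 3. Examples and Applications

### 3.1. Variance

Let $\mathcal P$ contain all distributions on $[0,1]^k$, and take $L(a,y)=\|a-y\|^2$ on $\mathcal A=(-1,2)^k$. The Bayes risk is the total variance $\sum_i\operatorname{Var}(Y_i)$. Condition 1 holds with $\mu=M=1$, and Proposition 1 applies at the centre of the cube.

**Corollary 1.** *The complexity of total variance is given by Theorem 1 with $m=k+1$. In particular, a one-dimensional $C^1$ surrogate can elicit the variance on $[0,1]$ at rate $\beta$ if and only if*
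$$\beta<1-1/\sqrt3\approx0.423 .$$

The threshold is the solution of $\sigma+\tau=1$. For $k=2$, two dimensions already suffice at the optimal rate, although identifiable elicitation needs three.

### 3.2. Entropy and Norms

Let $|\mathcal Y|=n\ge3$, fix $0<\delta<1/n$, and let $\mathcal P=\{p:\min_yp(y)\ge\delta\}$. Shannon entropy $H$ is the Bayes risk of log loss. Take as reports the distributions with all probabilities above $\delta/2$, which form an open subset of $\mathbb R^{n-1}$. On this set Kullback–Leibler divergence is comparable to squared distance, so Condition 1 holds. Entropy is Lipschitz in $p$, and Condition 2 holds at every non-uniform interior point.

**Corollary 2.** *The complexity of entropy is given by Theorem 1 with $m=n-1$. In particular,*
$$\mathsf{elic}_{1,1/2}(H)=\lfloor (n+4)/3\rfloor,\qquad \mathsf{elic}_{3,1/2}(H)=n-1 .$$

The same values hold for $\|p\|_2$ on the entire simplex. This norm is a bi-Lipschitz function of $1-\|p\|_2^2$, the Bayes risk of the Brier loss.

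### 3.3. Expected Shortfall and Spectral Risk Measures

Let $\mathcal P$ consist of the distributions on $[0,1]$ with a $C^\infty$ density taking values in $[1/2,2]$. For distinct levels $\alpha_i\in(0,1)$ and weights $\nu_i>0$, the risk measure $\sum_{i=1}^k\nu_i\mathrm{ES}_{\alpha_i}$ is the Bayes risk of
$$L(a,y)=\sum_{i=1}^k\nu_i\{(a_i-y)_+/\alpha_i-a_i\},\qquad a\in(0,1)^k .$$
The expected loss is smooth, and its Hessian is diagonal with entries $\nu_ip(a_i)/\alpha_i$. Condition 1 follows.

Take $a_0=(\alpha_1,\dots,\alpha_k)$. The constant function, the $k$ indicators $\mathbb 1\{y\le\alpha_i\}$, and $L(a_0,\cdot)$ are linearly independent in $L^2[0,1]$. Small smooth perturbations of the uniform density therefore move the expectations of the last $k+1$ functions independently, and Proposition 1 applies.

**Corollary 3.** *The complexity of a spectral risk measure with $k$ levels is given by Theorem 1 with $m=k+1$. In particular, a one-dimensional $C^1$ surrogate can elicit expected shortfall at rate $\beta$ if and only if $\beta<1-1/\sqrt3$.*

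### 3.4. Empirical Risk Minimization

Suppose the conditional laws $p_X$ of $Y$ given features $X$ lie in $\mathcal P$. Integrating (1) shows that every hypothesis $h$ with values in $U$ satisfies
$$\mathbb E\,|f(h(X))-\gamma(p_X)|^{1/\beta}\le C^{1/\beta}\,\mathbb E\,\Delta(h(X),p_X).$$
The expectation on the right is the excess surrogate risk. Conversely, taking $X$ constant recovers (1). Thus $\mathsf{elic}_{s,1/2}(\gamma)$ is the least number of model outputs for which the excess risk of an $s$-smooth loss bounds the mean squared error in $\gamma$, up to a constant.

## 4. Basic Complexity Results

### 4.1. Initial Observations

In this subsection and the next, $\gamma$ satisfies Condition 2 in dimension $m$, and $S$ elicits $\gamma$ at rate $\beta$.

By continuity and compactness of the unit sphere, there are a closed ball $\Theta$ about $\theta_0$, a unit vector $e$ and a constant $c>0$ with two properties. First, $e\cdot\nabla g\ge c$ on $\Theta$. Second, every unit vector $v$ satisfies either $|v\cdot\nabla g|\ge c$ throughout $\Theta$, or $|v^\top\nabla^2g\,v|\ge c$ throughout $\Theta$.

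We abbreviate $p_\theta$ to $\theta$. Expected loss is affine in $\theta$, so
$$S(u,\theta)=F_0(u)+\theta\cdot F(u),\qquad F:U\to\mathbb R^m .$$
Both $F_0$ and the components of $F$ are linear combinations of finitely many functions $S(\cdot,p)$, and inherit their regularity.

Suppose $u$ is optimal for $\theta\in\Theta$ and $u'$ is optimal for $\theta'\in\Theta$. Define
$$R=\Delta(u,\theta')+\Delta(u',\theta)=(\theta'-\theta)\cdot\{F(u)-F(u')\}.\tag{2}$$

**Lemma 1.** *We have*
$$\|\theta-\theta'\|^2+|g(\theta)-g(\theta')|\lesssim R^\beta.\tag{3}$$
*Suppose further that $\beta\le 1/2$ and $R\lesssim\epsilon\|\theta-\theta'\|$. Then:*

*(i) $\|\theta-\theta'\|\lesssim\epsilon^\sigma$ and $|g(\theta)-g(\theta')|\lesssim\epsilon^{2\sigma}$;*

*(ii) if also $\|\theta-\theta'\|\lesssim|g(\theta)-g(\theta')|$, then $\|\theta-\theta'\|\lesssim\epsilon^\tau$.*

*Proof.* The function $\Delta(u,\cdot)$ is convex and vanishes at $\theta$, so it is at most $R$ on the segment $[\theta,\theta']$. By (1), the oscillation of $g$ on this segment is at most $2CR^\beta$. By the second property of $\Theta$, that oscillation is at least $c\|\theta-\theta'\|$ or at least $c\|\theta-\theta'\|^2/8$. This proves (3). For (i) and (ii), substitute the bound on $R$ into (3), and use $(1+\sigma)\beta=2\sigma$. ∎

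Let $Z\subseteq U$ be the set of reports that are optimal for some $\theta\in\Theta$. Taking $u=u'$ in (3) shows that this $\theta$ is unique, and we call it $\pi(u)$. Because minima are attained,
$$\pi:Z\to\Theta\quad\text{is onto}.\tag{4}$$
If expected losses are continuous, then $Z$ is closed in $U$ by compactness of $\Theta$, and $\pi$ is continuous by (2) and (3).

### 4.2. Rates and Ties

**Proposition 2.** *Necessarily $\beta\le1/2$.*

*Proof.* Fix a segment of length $l$ in $\Theta$ with direction $e$, and fix optimal reports for its endpoints. Cut it into $n$ equal parts, with optimal reports $u_0,\dots,u_n$ at the division points. By (2) and (3),
$$n^{-1/\beta}\lesssim (l/n)\,e\cdot\{F(u_{i-1})-F(u_i)\}.$$
Summing over $i$ shows that $n^{2-1/\beta}$ is bounded. ∎

The next observation explains why our upper bounds do not contradict the earlier lower bounds for unique minimizers.

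**Proposition 3.** *If expected losses are continuous and $d<m$, then some distribution has more than one optimal report.*

*Proof.* Otherwise $\pi$ is injective. The set $Z$ is a countable union of compact sets. By (4) and Baire's theorem, one of these has an image with nonempty interior. There $\pi^{-1}$ is a continuous injection from an open subset of $\mathbb R^m$ into $\mathbb R^d$, contradicting invariance of domain. ∎

### 4.3. A First Upper Bound

An affine rescaling of $L$ does not affect complexity, so from now on we assume $0\le L\le1$.

**Lemma 2.** *In the setting of Theorem 1, $\mathsf{elic}_{s,\beta}(\underline L)\le m$.*

*Proof.* If $m=k$, use $L$ itself with the link $\varphi$, extended to a Lipschitz function on $\mathbb R^k$. If $m=k+1$, use the loss of Frongillo and Kash (2021, Theorem 1),
$$S((r,a),y)=r^2/2+(2-r)L(a,y),\qquad (r,a)\in(-1,2)\times\mathcal A,\tag{5}$$
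with link $r$. Its regret is $(r-\underline L(p))^2/2+(2-r)\{L(a,p)-\underline L(p)\}$. Both surrogates have rate $1/2$. Their errors are bounded, so they also have every smaller rate. ∎

## 5. Eliciting the Bayes Risk in Fewer Dimensions

### 5.1. Upper Bound

Let $\mathcal B$ be the Banach space of bounded measurable functions on $\mathcal Y$, with the supremum norm. The surrogates we construct are smooth as maps into $\mathcal B$. They are therefore smooth for each outcome, even when $L$ has kinks, as in § 3.3.

**Theorem 2.** *Let $L$ satisfy Condition 1, and define $m$ as in Theorem 1.*

*(i) If $0<\beta\le1/2$ and $d>sD_m(\beta)$, then some surrogate on $\mathbb R^d$ elicits $\underline L$ at rate $\beta$, with $u\mapsto S(u,\cdot)\in\mathcal B$ of class $C^s$ and with bounded derivatives. The link can be taken Hölder continuous.*

*(ii) There are a $C^\infty$ surrogate on $\mathbb R$, a link $f$ and constants $C,c>0$ such that*
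$$|f(u)-\underline L(p)|\le C\exp\bigl(-c\sqrt{\log(1/\epsilon)}\bigr)\qquad\text{whenever }\Delta(u,p)\le\epsilon\in(0,1).$$

Part (ii) shows that without a polynomial rate, smoothness gives no lower bound at all.

The proof has three steps. We first define a loss whose reports are sequences of successively finer guesses for $(\Gamma(p),\underline L(p))$. We then show that the resulting functions of $y$ form a set of small box dimension. Finally, we pass a smooth map through that set.

*Scales.* Fix $K\ge2$ such that
$$\min\{K^2/8,\ \mu K^3/4\}\ge2+6KM.\tag{6}$$
Let $N\ge16$ be an integer, to be chosen later, and put $\eta_j=N^{-j}$. For $j\ge1$ define weights
$$w_j=\begin{cases}\eta_j^{1/\beta-2}&\text{for part (i) with }\beta<1/2,\\ 1+1/j&\text{for part (i) with }\beta=1/2,\\ N^{-j^2}&\text{for part (ii).}\end{cases}$$
Let $w_\infty=\lim_jw_j$, and set
$$v_j=w_j-w_{j+1},\qquad \ell_j=\Bigl(\frac{\eta_jv_j}{Nw_j}\Bigr)^{1/2},\qquad \lambda_j=v_j\eta_j^2=w_j\eta_{j-1}\ell_j^2 .$$
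In the three cases, $v_j/w_j$ equals a constant, $(j+1)^{-2}$, and $1-N^{-2j-1}$, respectively. In each case $v_j$ decreases. Hence
$$\ell_j\le\eta_j^{1/2},\qquad 2\le\ell_j/\ell_{j+1}\le2\sqrt N,\qquad \lambda_{j+1}\le\lambda_j/2 .$$

*Codes.* Let $A_j$ be a maximal $\ell_j$-separated subset of $\Gamma(\mathcal P)$. A *code* is a sequence $\omega=(a_j,c_j)_{j\ge1}$ with $a_j\in A_j$, $c_j\in\eta_j\mathbb Z\cap[0,1]$, and
$$\|a_{j+1}-a_j\|\le K\ell_j,\qquad|c_{j+1}-c_j|\le K\eta_j .\tag{7}$$
We put $c_0=0$, so that the second inequality also holds for $j=0$. A code has limits $a_\infty$ and $c_\infty$, which satisfy
$$\|a_\infty-a_j\|\le2K\ell_j,\qquad |c_\infty-c_j|\le2K\eta_j.$$
When $m=k$, we extend $\varphi$ to a Lipschitz function on $\mathbb R^k$ and also require that $c_\infty=\varphi(a_\infty)$. The codes form a closed subset $\Omega$ of a product of finite sets, so $\Omega$ is compact.

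*The loss.* Let $b_j=2K\eta_{j-1}-(c_j-c_{j-1})$, which lies in $[K\eta_{j-1},3K\eta_{j-1}]$. Define
$$\Lambda(\omega,y)=\sum_{j\ge1}w_j\Bigl\{\frac{c_j^2-c_{j-1}^2}{2}+b_jL(a_j,y)\Bigr\}.\tag{8}$$
Each summand is a version of (5) that scores only the correction $c_j-c_{j-1}$. The $j$th summand has norm at most $4Kw_j\eta_{j-1}$. Hence $\omega\mapsto\Lambda(\omega,\cdot)$ is continuous, and its image $E\subseteq\mathcal B$ is compact. In particular, minima of expected loss are attained. Write $\Delta_\Lambda$ for the regret of $\Lambda$.

**Lemma 3.** *For every code $\omega$ and every $p$, either $c_\infty=\underline L(p)$, or there is $J\ge1$ such that*
$$|c_\infty-\underline L(p)|\le3K\eta_{J-1}\qquad\text{and}\qquad \Delta_\Lambda(\omega,p)\ge\lambda_J+\tfrac12w_\infty\{c_\infty-\underline L(p)\}^2 .$$

*Proof.* Put $r=\underline L(p)$. The expectation of the expression in braces in (8) is
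$$\tfrac12(c_j-r)^2-\tfrac12(c_{j-1}-r)^2+b_j\{L(a_j,p)-r\}+2K\eta_{j-1}r .$$
Summation by parts gives
$$\Lambda(\omega,p)=\Lambda_0(p)+\tfrac12w_\infty(c_\infty-r)^2+\sum_{j\ge1}t_j(\omega),\tag{9}$$
where $\Lambda_0(p)$ does not depend on $\omega$, and
$$t_j(\omega)=\tfrac12v_j(c_j-r)^2+w_jb_j\{L(a_j,p)-r\}\ge0 .$$

Call level $j$ *accurate* if $|c_j-r|\le K\eta_j/2$ and $\|a_j-\Gamma(p)\|\le K\ell_j/2$. If all levels are accurate, then $c_\infty=r$. Otherwise let $J$ be the first inaccurate level. We have $|c_{J-1}-r|\le K\eta_{J-1}/2$, also when $J=1$, and the first inequality follows. By Condition 1 and (6),
$$t_J(\omega)\ge\min\{K^2/8,\ \mu K^3/4\}\lambda_J\ge(2+6KM)\lambda_J .$$

Define $\omega^*$ to agree with $\omega$ below level $J$. For $j\ge J$, choose its entries from the grids with $\|a_j^*-\Gamma(p)\|\le\ell_j$ and $|c_j^*-r|\le\eta_j$. Every level of $\omega^*$ is accurate, so (7) holds by the triangle inequality. The limits of $\omega^*$ are $\Gamma(p)$ and $r$, so it is a code. Again by Condition 1,
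$$\sum_{j\ge J}t_j(\omega^*)\le(\tfrac12+3KM)\sum_{j\ge J}\lambda_j\le(1+6KM)\lambda_J .$$
The terms with $j<J$ are the same for the two codes. Subtracting their expressions (9) gives the second inequality. ∎

Recall that the upper box dimension of $E$ is $\limsup_{\epsilon\to0}\log n(\epsilon)/\log(1/\epsilon)$, where $n(\epsilon)$ is the size of a smallest $\epsilon$-net.

**Lemma 4.** *In part (i), the upper box dimension of $E$ is at most $D_m(\beta)+O(1/\log N)$ as $N\to\infty$. In part (ii), it is zero.*

*Proof.* Here constants in $\lesssim$ may depend on $N$. In part (i) we have $w_j\le2\eta_j^{1/\beta-2}$.

Suppose two codes share $a_1,\dots,a_n$ and $c_1,\dots,c_{n'}$, where $n'\ge n\ge1$. Their summands in (8) agree for $j\le n$. For $n<j\le n'$, the summands differ only through the entries $a_j$, which are at most $4K\ell_n$ apart. The distance in $\mathcal B$ between the two losses is therefore
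$$\lesssim\ \ell_n\sum_{j>n}w_j\eta_j+\sum_{j>n'}w_j\eta_j\ \lesssim\ \eta_n^{1/\beta-1/2}+\eta_{n'}^{1/\beta-1}\ =\ \eta_n^{1/(2\sigma)}+\eta_{n'}^{1/\tau}.\tag{10}$$

Next we count these prefixes. There are finitely many choices of $a_1$. Given $a_j$, a volume bound leaves at most $(5K\sqrt N)^k$ choices of $a_{j+1}$. Given $c_{j-1}$, there are at most $3KN$ choices of $c_j$. When $m=k$, we also have
$$|c_j-\varphi(a_n)|\le2K\eta_j+2K\operatorname{Lip}(\varphi)\,\eta_n^{1/2}.$$
In that case, once $a_n$ is known, the number of choices for each $c_j$ with $j\le n/2$ is bounded independently of $N$. For either value of $m$, the number of prefixes is thus
$$\lesssim C_0^{\,n'}N^{(m-1)n/2+n'},$$
where $C_0$ does not depend on $N$.

Given $\epsilon=N^{-t}$, take $n=\lceil2\sigma t\rceil$ and $n'=\lceil\tau t\rceil$. Then $n'\ge n$, since $\tau\ge2\sigma$. The bound (10) is $\lesssim\epsilon$, and the number of prefixes is $\lesssim\epsilon^{-D_m(\beta)-\tau\log C_0/\log N}$.

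In part (ii), codes sharing their first $n$ levels have losses at distance $\lesssim N^{-n^2}$. The number of such prefixes is only exponential in $n$, so the dimension is zero. ∎

The last step is a construction in the tradition of Whitney (1935). Yomdin (1983) similarly realizes sets of small box dimension as critical values of smooth maps. Appendix B proves the form we need.

**Lemma 5.** *Let $E$ be a nonempty compact subset of a Banach space, with finite upper box dimension $D$. For each $d\ge1$ there is a map $\Psi$ on $\mathbb R^d$ whose image contains $E$, and each of whose values is a convex combination of two points of $E$. It is $C^s$ with bounded derivatives for every integer $s\ge1$ such that $sD<d$.*

*Proof of Theorem 2.* For part (i), use Lemma 4 to choose $N$ so that $E$ has dimension less than $d/s$. For part (ii), take $N=16$ and $d=1$. Let $S(u,\cdot)=\Psi(u)$, with $\Psi$ from Lemma 5. Then $S(\cdot,p)$ attains its minimum, which equals that of $\Lambda(\cdot,p)$.

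For each $u$, write $\Psi(u)=t\Lambda(\omega,\cdot)+(1-t)\Lambda(\omega',\cdot)$ with $1/2\le t\le 1$, and set $f(u)=c_\infty(\omega)$. Then $\Delta(u,p)\ge\Delta_\Lambda(\omega,p)/2$. If $f(u)\neq\underline L(p)$, apply Lemma 3.

- If $\beta<1/2$, then $\lambda_J$ is a constant multiple of $\eta_{J-1}^{1/\beta}$, which gives (1).
- If $\beta=1/2$, then $w_\infty=1$, so $\{f(u)-\underline L(p)\}^2\le4\Delta(u,p)$.
- In part (ii), $\epsilon\ge\lambda_J/2\ge N^{-(J+1)^2}$, while the error is at most $3KN^{1-J}$. This gives the stated bound.

Finally, in part (i) we may replace $f$ by $\tilde f(u)=\inf_p\{\underline L(p)+C\Delta(u,p)^\beta\}$. For every $p$ we have $f(u)\le\tilde f(u)\le\underline L(p)+C\Delta(u,p)^\beta$, so (1) still holds. The functions $\Delta(\cdot,p)$ are uniformly Lipschitz, so $\tilde f$ is $\beta$-Hölder. ∎

### 5.2. Lower Bound

The lower bound applies to any property with a curved level set, whether or not it is a Bayes risk. It places no restriction on the link.

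**Theorem 3.** *Let $\gamma$ satisfy Condition 2 in dimension $m$. Let $S$ be a surrogate of dimension $d<m$ that elicits $\gamma$ at rate $\beta$.*

*(i) If every $S(\cdot,p)$ is locally Lipschitz, then $d>D_m(\beta)$.*

*(ii) If $S$ is $s$-smooth with $s\ge2$, then $d>sD_m(\beta)$.*

We use the notation of § 4.1 and write $D=D_m(\beta)$; recall that $\beta\le1/2$ by Proposition 2. In each part we assume the opposite inequality and show that $\pi(Z)$ has Lebesgue measure zero, contradicting (4).

*Proof of Theorem 3(i).* Suppose $d\le D$. Fix a compact cube $Q\subset U$. For $\bar u\in Z\cap Q$ and $0<\rho\le1$, consider the compact set
$$P=\pi\bigl(\{u\in Z\cap Q:\|u-\bar u\|\le\rho\}\bigr).$$
For $\theta,\theta'\in P$, equation (2) gives $R\lesssim\rho\|\theta-\theta'\|$. By Lemma 1, $P$ has diameter $\lesssim\rho^\sigma$, and it meets each line parallel to $e$ in a set of diameter $\lesssim\rho^\tau$. Fubini's theorem gives, uniformly in $\bar u$,
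$$\operatorname{vol}P\lesssim\rho^{D}\le\rho^d.\tag{11}$$

We claim that $\operatorname{vol}P=o(\rho^D)$ as $\rho\to0$ if $F$ is differentiable at $\bar u$. As $d<m$, there is a unit vector $v$ orthogonal to the range of the Jacobian $F'(\bar u)$. For reports within $\rho$ of $\bar u$, we then have $v\cdot\{F(u)-F(u')\}=o(\rho)$ uniformly. Put $\bar\theta=\pi(\bar u)$.

Suppose first that $v\cdot\nabla g(\bar\theta)\ne0$. For small $\rho$, Lemma 1(ii) applies to pairs in $P$ whose difference is parallel to $v$, with $\epsilon=o(\rho)$. Such pairs are at distance $o(\rho^\tau)$, and the claim follows.

Suppose instead that $v\cdot\nabla g(\bar\theta)=0$, so that $v$ and $e$ are independent. Let $\theta,\theta'\in P$ satisfy $\theta-\theta'=xv+x'e$. Taylor's theorem and Lemma 1(i) give
$$|x'|\lesssim|\nabla g(\bar\theta)\cdot(\theta-\theta')|\lesssim|g(\theta)-g(\theta')|+\rho^{2\sigma}\lesssim\rho^{2\sigma},\qquad |x|\lesssim\rho^\sigma.$$
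Hence $R=o(\rho^{1+\sigma})$ by (2), and $\|\theta-\theta'\|=o(\rho^\sigma)$ by (3). Each slice of $P$ parallel to $\operatorname{span}(v,e)$ therefore has diameter $o(\rho^\sigma)$ and area $o(\rho^{\sigma+\tau})$, uniformly. Integrating over the other $m-2$ directions proves the claim.

By Rademacher's theorem, the points of $Z\cap Q$ where $F$ is not differentiable form a null set. This set can be covered by balls centred in it whose radii have $\sum_i\rho_i^d$ arbitrarily small. Its image is null by (11).

For the remaining points, fix $\kappa>0$. Let $X_n$ be the set of $\bar u\in Z\cap Q$ for which $\operatorname{vol}P\le\kappa\rho^d$ whenever $\rho\le1/n$. Covering $X_n$ by $O(n^d)$ balls of radius $1/n$ centred in it shows that $\pi(X_n)$ has outer measure $\lesssim\kappa$. The sets $X_n$ increase, so the same bound holds for the image of their union. By the claim, this union contains all the remaining points. As $\kappa$ is arbitrary, $\pi(Z\cap Q)$ is null. Countably many cubes cover $U$. ∎

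For part (ii) we use the decomposition lemma of Morse (1939), in a version with parameters in the manner of Moreira (2001). Appendix C gives a proof.

**Lemma 6.** *Let $O\subseteq\mathbb R^j\times\mathbb R^n$ be open, let $V\subseteq O$, and let $t\ge0$ be an integer. Then $V$ is a countable union of sets $\psi(X)$ of the following kind. The set $X$ lies in a compact box $B\subset\mathbb R^j\times\mathbb R^i$ with $i\le n$. The map $\psi:B\to O$ is $C^1$ and preserves the first $j$ coordinates. Every $q\in C^t(O)$ that vanishes on $V$ satisfies*
$$q(\psi(x,\zeta'))=o(\rho^t)\qquad(\rho\to0),$$
*uniformly over $(x,\zeta)\in X$ and $(x,\zeta')\in B$ with $\|\zeta-\zeta'\|\le\rho$.*

*Proof of Theorem 3(ii).* Suppose $d\le sD$. Optimal reports satisfy the first-order condition
$$\nabla F_0(u)+F'(u)^\top\pi(u)=0\qquad(u\in Z).\tag{12}$$
Let $T(u)$ be the range of $F'(u)$. For $0\le j\le d$, put
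$$Z_j=\{u\in Z:\dim T(u)=j\},\qquad Z_j^*=\{u\in Z_j:\nabla g(\pi(u))\in T(u)\}.$$
Step 1 shows that $\pi(Z_j^*)$ is null, and Steps 2–4 do the same for $\pi(Z_j\setminus Z_j^*)$. In both cases it suffices to work near an arbitrary point $u_0$ of the set.

*Step 1: the set $Z_j^*$.* Choose $j$ columns of $F'$ that are independent at $u_0\in Z_j^*$. Let $A(u)$ be the matrix they form, and let $b(u)$ be the corresponding entries of $\nabla F_0(u)$. For $u\in Z_j^*$ near $u_0$, these columns span $T(u)$. Thus $\theta=\pi(u)$ solves
$$\nabla g(\theta)=A(u)\lambda,\qquad A(u)^\top\theta+b(u)=0,$$
for a vector $\lambda$ that depends continuously on $u$.

This system is $C^1$, and its Jacobian in $(\theta,\lambda)$ is invertible. Indeed, a kernel vector $(v,\lambda')$ satisfies $\nabla^2g\,v=A\lambda'$ and $A^\top v=0$. It follows that $v\cdot\nabla g=0$ and $v^\top\nabla^2g\,v=0$. The choice of $\Theta$ forces $v=0$, and then $\lambda'=0$.

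By the implicit function theorem, $\pi$ agrees on $Z_j^*$ near $u_0$ with a $C^1$ function of $u$. Its image is null because $d<m$.

*Step 2: a cover of the remaining reports.* Let $u_0\in Z_j\setminus Z_j^*$. Choose $j$ components of $F$ with independent gradients at $u_0$, call them $x$, and complete them to $C^s$ coordinates $(x,z)$ on a neighbourhood $O$. We work in these coordinates. The matrix $\partial_xF$ contains an identity block, and $\partial_zF$ vanishes in the same rows. On $Z_j\cap O$, the rank condition therefore gives $\partial_zF=0$. Moreover, $T(u)$ varies continuously there, and
$$\|\operatorname{proj}_{T(u)}w\|\le\|F'(u)^\top w\|\qquad(w\in\mathbb R^m).\tag{13}$$
Shrink $O$ so that the distance from $\nabla g(\pi(u))$ to $T(u)$ is at least some $c_1>0$ on $Z_j\cap O$.

Apply Lemma 6 with $V=Z_j\cap O$ and $t=s-1$, and fix one of the sets $\psi(X)$. It remains to show that $\pi(\psi(X))$ is null. Fix $\kappa\in(0,1)$ and put
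$$\epsilon=\kappa\rho^s,\qquad h=\epsilon^{(1+\sigma)/2}.$$
Below, $\rho$ is sufficiently small in terms of $\kappa$, and no constant depends on $\kappa$ or $\rho$. Apply the estimate of Lemma 6 to the entries of $\partial_zF$, and integrate in $\zeta$. This gives
$$\|F(\psi(x,\zeta))-F(\psi(x,\zeta'))\|\le\epsilon$$
whenever $(x,\zeta)\in X$, $(x,\zeta')\in B$ and $\|\zeta-\zeta'\|\le\rho$.

Cut $B$ into $O(h^{-j}\rho^{j-d})$ boxes, each of diameter at most $h$ in $x$ and at most $\rho$ in $\zeta$. In a box that meets $X$, choose $(\bar x,\bar\zeta)\in X$, and put $\bar u=\psi(\bar x,\bar\zeta)$ and $\bar\theta=\pi(\bar u)$. For any $(x,\zeta)\in X$ in that box, put $u=\psi(x,\zeta)$ and $\xi=\psi(x,\bar\zeta)-\bar u$. Since $h^2\le\epsilon$, Taylor's theorem gives
$$\|\xi\|\le C_1h,\qquad\|F(u)-F(\bar u)-F'(\bar u)\xi\|\le C_1\epsilon.\tag{14}$$
Let $P$ be the image under $\pi$ of all $u\in Z\cap\psi(B)$ that satisfy (14) for some $\xi$. The sets $P$ are compact, and together they cover $\pi(\psi(X))$.

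*Step 3: the volume of $P$.* Let $u$ be one of the reports defining $P$, and let $\theta=\pi(u)$. By (12), the gradient of $\Delta(\cdot,\theta)$ at $\bar u$ is
$$G=F'(\bar u)^\top(\theta-\bar\theta).$$
This function is nonnegative, and its first two derivatives are uniformly bounded near $\psi(B)$. Evaluating it at $\bar u-t_0G$, for a small constant $t_0>0$, gives $0\le\Delta(\bar u,\theta)-t_0\|G\|^2/2$. This is the inequality of Glaeser (1963). It shows that $\|G\|^2\lesssim R$, where $R$ is the quantity (2) for the pair $u,\bar u$.

By (2) and (14), $R\lesssim h\sqrt R+\epsilon\|\theta-\bar\theta\|$. Hence
$$R\lesssim h^2+\epsilon\|\theta-\bar\theta\|=\epsilon\,(\epsilon^\sigma+\|\theta-\bar\theta\|).$$
Either $\|\theta-\bar\theta\|\le\epsilon^\sigma$ or Lemma 1(i) applies. In both cases $\|\theta-\bar\theta\|\lesssim\epsilon^\sigma$, and so $R\lesssim h^2$. By (13), the projection of $\theta-\bar\theta$ on $T(\bar u)$ has length $\lesssim h$.

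Let $v$ be the unit vector along the projection of $\nabla g(\bar\theta)$ on $T(\bar u)^\perp$. Then $v\cdot\nabla g\ge c_1/2$ on the convex hull of $P$. Suppose $\theta,\theta'\in P$ differ by a multiple of $v$. The terms $F'(\bar u)\xi$ in (14) contribute nothing to (2), so $R\lesssim\epsilon\|\theta-\theta'\|$ for this pair. Lemma 1(ii) gives $\|\theta-\theta'\|\lesssim\epsilon^\tau$.

We now integrate along $v$, over the $j$ directions of $T(\bar u)$, and over the other $m-1-j$ directions:
$$\operatorname{vol}P\lesssim\epsilon^\tau h^j\epsilon^{(m-1-j)\sigma}=h^j\epsilon^{D-j\sigma}.$$

*Step 4: summation.* Since $D-j\sigma\ge\tau$, the outer measure of $\pi(\psi(X))$ is
$$\lesssim\rho^{j-d}\epsilon^{D-j\sigma}\le\kappa^\tau\rho^{\,s(D-j\sigma)+j-d}.$$
The last exponent is affine in $j$. At $j=0$ it equals $sD-d\ge0$, and at $j=m-1$ it equals $s\tau+m-1-d>0$. It is therefore nonnegative for $0\le j\le d$. The outer measure is $\lesssim\kappa^\tau$ for every $\kappa$, so it is zero. ∎

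We can now assemble the main result.

*Proof of Theorem 1.* Lemma 2 gives a surrogate of dimension $m$, and Theorem 2 gives one of dimension $\lfloor sD_m(\beta)\rfloor+1$. By Theorem 3, an $s$-smooth surrogate with rate $\beta$ has either $d\ge m$ or $d>sD_m(\beta)$. The final assertion is Proposition 2. ∎

## 6. Discussion and Open Questions

Theorem 1 extends the bound of Frongillo and Kash and also marks its limit. Their value $m$ holds without identifiability, convexity or unique minimizers exactly when $sD_m(\beta)\ge m-1$. This covers $C^3$ surrogates at the optimal rate, and $C^\infty$ surrogates at any polynomial rate. The closest mathematical precedent we know is the work of Yomdin (1986), who used critical values to show that certain functions are not maxima of very smooth families with few parameters. Several questions remain.

*Optimization.* The surrogates of Theorem 2 are non-convex and have many stationary points, and their constants may be large. We make no claim that they are easy to minimize. Is there a weak condition on the loss landscape, suited to local search, under which some of the saving in dimension survives?

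*Fractional smoothness.* We have treated integer $s$. Does the threshold $sD_m(\beta)$ persist for Hölder classes? The range $1<s<2$ seems the most delicate, since Steps 1 and 3 of the lower bound use second derivatives.

*Differences of Bayes risks.* Properties such as range value at risk can have level sets whose curvature takes both signs. Theorem 3 then applies only on subfamilies where the curvature is definite, and we do not know the exact exponent.

## Appendix A. Proof of Proposition 1

The map $\Phi(p)=(\nabla_aL(a_0,p),L(a_0,p))$ is affine, so $\Phi(\mathcal P)\subseteq\mathbb R^{k+1}$ is convex. By assumption it contains two points $(0,r)$ and $(0,r')$ with $r\ne r'$. Their midpoint $\theta_0$ is an interior point. Otherwise a nonzero supporting functional at $\theta_0$ would have last coordinate zero, and would contradict the assumption on gradients.

Choose a simplex in $\Phi(\mathcal P)$ with $\theta_0$ in its interior. Lift its vertices to $\mathcal P$ and take mixtures. This gives an affine family with $\Phi(p_\theta)=\theta$.

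By convexity of the loss, $\Gamma(p_{\theta_0})=a_0$. By Condition 1, $H_0=\nabla_a^2L(a_0,p_{\theta_0})$ is positive definite. The implicit function theorem shows that $a(\theta)=\Gamma(p_\theta)$ is $C^1$ near $\theta_0$, with derivative $-H_0^{-1}[\,I_k\ \ 0\,]$ at $\theta_0$. By the first-order condition, $\nabla g(\theta)$ equals $\nabla_\theta L(a,p_\theta)$ evaluated at $a=a(\theta)$. Hence $g$ is $C^2$, and
$$\nabla g(\theta_0)=(0,\dots,0,1)^\top,\qquad\nabla^2g(\theta_0)=\begin{pmatrix}-H_0^{-1}&0\\0&0\end{pmatrix}.$$
Condition 2 follows. ∎

## Appendix B. Proof of Lemma 5

Put $\epsilon_n=2^{-n^2}$. Let $E_0=\{x_0\}\subseteq E$, and for $n\ge1$ let $E_n\subseteq E$ be a smallest $\epsilon_n$-net. Then $|E_n|\le2^{(D+o(1))n^2}$. Regard these sets as the disjoint levels of a tree, in which the parent $x^-$ of $x\in E_n$ is a nearest point of $E_{n-1}$.

Every infinite branch converges to a point of $E$. Conversely, fix $x^*\in E$. The root and the nodes $x\in E_n$ with $\|x-x^*\|\le2\epsilon_n$ form an infinite subtree. By König's lemma, some branch converges to $x^*$.

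For $x\in E_n$, let $n_i(x)$ be its number of descendants at level $i$, with $n_n(x)=1$. Define the finite weight
$$W(x)=\sum_{i\ge n}4^{d(i-n)}\,8^{-di}\,\frac{n_i(x)}{|E_i|}.$$
Then $W(x)\ge8^{-dn}/|E_n|$. Also $W(x)\ge4^d\sum_{x'}W(x')$, where $x'$ ranges over the children of $x$. Let $h(x)$ be the integer power of two with $W(x)\le h(x)^d<2^dW(x)$. It follows that
$$\sum_{x'}(2h(x'))^d\le h(x)^d .$$

Finitely many cubes whose sides are powers of two can be packed into a dyadic cube of at least their total volume, by placing them on the dyadic grid in decreasing order of size. We can therefore choose closed cubes $Q_x\subset\mathbb R^d$ of side $h(x)$ such that the concentric doubles $2Q_{x'}$ of the children lie in $Q_x$ and have disjoint interiors.

Let $\chi_x$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $Q_x$ and supported in the interior of $2Q_x$. Define
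$$\Psi(u)=x_0+\sum_{n\ge1}\ \sum_{x\in E_n}\chi_x(u)\,(x-x^-).$$
Supports within a level are disjoint. The $C^s$ norm of the $n$th inner sum is therefore
$$\lesssim\epsilon_{n-1}\bigl(8^n|E_n|^{1/d}\bigr)^s\le2^{-(1-sD/d-o(1))n^2},$$
which is summable when $sD<d$.

If $u$ lies in a cube at every level, these cubes follow a branch, and $\Psi(u)$ is its limit. Every branch arises in this way, so the image contains $E$. Otherwise let $Q_x$ be the deepest cube containing $u$, taking $x=x_0$ if there is none. Then $\Psi(u)$ equals $x$, or lies on the segment from $x$ to one of its children. ∎

## Appendix C. Proof of Lemma 6

Write points of $O$ as $(x,z)$, and use induction on $n+t$. If $n=0$ or $t=0$, cover $O$ by countably many compact boxes $B\subset O$, and take $\psi$ to be the identity and $X=V\cap B$. The estimate is trivial when $n=0$, and follows from uniform continuity when $t=0$.

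Now let $n,t\ge1$. Let $V_1$ be the set of points of $V$ at which $\partial_zq\ne0$ for some $q\in C^t(O)$ vanishing on $V$. By the implicit function theorem, near such a point $V$ lies in the image of a $C^t$ map $\chi$ into $O$ that preserves $x$ and is defined on an open subset of $\mathbb R^j\times\mathbb R^{n-1}$. Countably many such images cover $V_1$. For each of them, apply the case $(n-1,t)$ to $\chi^{-1}(V)$, and compose the resulting maps with $\chi$. The estimate holds because, for every $q$ as in the lemma, $q\circ\chi$ is $C^t$ and vanishes on $\chi^{-1}(V)$.

To $V\setminus V_1$, apply the case $(n,t-1)$. If $q\in C^t(O)$ vanishes on $V$, then the entries of $\partial_zq$ are $C^{t-1}$ and vanish on $V\setminus V_1$. They are therefore uniformly $o(\rho^{t-1})$ on the image under $\psi$ of the segment from $(x,\zeta)$ to $(x,\zeta')$. Since $\psi$ is $C^1$ and preserves $x$, the same bound holds for $\partial_\zeta(q\circ\psi)$ on that segment. Integrating from $q(\psi(x,\zeta))=0$ gives $o(\rho^t)$. ∎
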